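# Sharp Rates for Shared Query Features in In-Context Learning of Exponential-Family Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately $m$ shared query features can express the Bayes classifier of an exponential-family task after $n$ examples per class. Earlier work gives an $O(n^{-2r})$ upper bound for the monomials of degree at most $r$ in the sufficient statistic, when the task prior has $r+3$ derivatives. For the same class of families, we find the exact worst-case exponent for every family, every width, and every Hölder smoothness of the prior. The lower bound applies to arbitrary features and to Kullback–Leibler error as well as squared score error. It follows that $r-1$ derivatives are necessary and sufficient for the earlier guarantee. We also obtain the least width that guarantees the rate $n^{-2r}$, which can be much smaller than the number of monomials. Further results give leading constants, show that only Gaussian families can have exact finite representations at all context lengths under smooth priors, and cover priors without a density.

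## 1 INTRODUCTION

A model that learns in context receives its task through labeled examples. In the Bayesian account of this ability, the ideal model outputs the posterior predictive distribution (Xie et al., 2022; Wakayama and Suzuki, 2025). If the query enters through a few features that do not depend on the examples, that distribution may be out of reach. This leads to a quantitative question:

*How fast can the error of $m$ shared query features decrease as the context grows?*

The closest work is Anonymous (2027), whose model we adopt. Its Theorem 1 identifies the optimal squared score error with an eigenvalue tail. Its Theorem 3 bounds that tail by $O(n^{-2r})$ at width $\binom{d+r}{r}-1$, where $d$ is the dimension of the sufficient statistic. It gives no matching lower rate. We determine the order of the tail at every width, reduce the feature count and the smoothness requirement to their exact thresholds, and prove the same rates for features optimized for log loss.

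Several neighboring ideas inform the analysis. Kim et al. (2024) observe that linear approximation widths limit in-context learners with fixed representations. Laplace expansions of predictive densities are classical (Tierney and Kadane, 1986; Komaki, 1996), and Okudo and Komaki (2021) approximate such densities within larger exponential families. Eigenvalues grouped by polynomial degree arise for kernel matrices in the flat limit (Barthelmé and Usevich, 2021; Usevich and Barthelmé, 2024), and we borrow their Schur-complement method for our leading constants. The main rate needs other arguments, because rough priors need not have a Laplace expansion and a lower bound on score error does not by itself bound log loss.

## 2 PROBLEM SETUP

**Setup.** A task consists of parameters $\theta=(\eta_1,\dots,\eta_K)\in\mathbb R^{Kd}$ and positive class probabilities $\pi_1,\dots,\pi_K$, where $K\ge2$. Class $k$ has density
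$$h(x)\exp\{\eta_k^\top T(x)-A(\eta_k)\}.$$
As in Theorem 3 of Anonymous (2027), we assume throughout that the natural parameter space is $\mathbb R^d$ and that, for some $0<\alpha\le\beta<\infty$,
$$\alpha I\preceq\nabla^2A(\eta)\preceq\beta I\qquad\text{for all }\eta. \tag{1}$$
This excludes, for example, Poisson and Gaussian location–scale families. We call the family *Gaussian* if $A$ is quadratic.

The context $C$ contains $n$ independent examples from each class. Let $p(x)$ be the vector of Bayes class probabilities given $C$ and a query $x$, and put $z_k=\log p_k-K^{-1}\sum_l\log p_l$. A width-$m$ predictor has scores
$$\widehat z_k(x)=w_k(C)^\top\phi(x)+b_k(C),\qquad \phi(x)\in\mathbb R^m,$$
and probabilities $\widehat p=\operatorname{softmax}(\widehat z)$. The maps $\phi,w,b$ are arbitrary measurable functions and may depend on $n$. For a query $X\sim\nu$ independent of the context, define
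$$\mathcal R_m(n)=\inf\mathbb E|z(X)-\widehat z(X)|^2,\qquad \mathcal L_m(n)=\inf\mathbb E\operatorname{KL}(p(X)\,\|\,\widehat p(X)).$$
The Hessian of log-sum-exp is at most $I/2$, so $4\mathcal L_m\le\mathcal R_m$. For square-integrable scores, let $g_k=z_k-\mathbb E_\nu z_k$ and $\mathcal K_n=\mathbb E_C\sum_kg_k\otimes g_k$. Then $\mathcal R_m(n)=\sum_{j>m}\lambda_j(\mathcal K_n)$ (Anonymous, 2027, Theorem 1).

**Regularity.** Let $C_b^0$ denote the bounded measurable functions. For $0<\gamma<\infty$, let $C_b^\gamma$ contain the functions with bounded derivatives of orders $0,\dots,\lceil\gamma\rceil-1$, the last being globally Hölder with exponent $\gamma-\lceil\gamma\rceil+1$. Put $C_b^\infty=\bigcap_\gamma C_b^\gamma$. A task distribution is *$\gamma$-regular* if $\theta$ has a density $q$ and, for each $k$,
$$q(\theta)\,\mathbb E[\pi_k\mid\theta]=e^{-U_k(\theta)}\omega_k(\theta). \tag{2}$$
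Here $U_k$ is smooth with each derivative of order at least two bounded, $\omega_k\in C_b^\gamma$, and $\inf\omega_k>0$.

Anonymous (2027) writes the left side of (2) as $e^{-V_k}$ and assumes that $V_k$ has bounded derivatives of orders $2,\dots,r+3$. This implies $(r+3)$-regularity: take $U_k$ to be the convolution of $V_k$ with a standard Gaussian density, so that $V_k-U_k\in C_b^{r+3}$.

We call $\nu$ *nondegenerate* if no nonzero polynomial in $T(X)$ vanishes $\nu$-almost surely. The task-averaged query law always has this property. Indeed, by (1) and Chebyshev's inequality, $T$ has positive mass in every ball of radius $2\sqrt{d\beta}$, while a nonzero polynomial has no zeros on some such ball.

All limits are taken as $n\to\infty$ with the other quantities fixed, and $n^{-\infty}=0$.

## 3 OPTIMAL RATES FOR SHARED FEATURES

The rate depends on the family through its convex conjugate $A^*(\mu)=\sup_\eta\{\eta^\top\mu-A(\eta)\}$. Let $\mathcal P_s$ be the space of polynomials on $\mathbb R^d$ with degree at most $s$ and zero constant term. Define
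$$M_s=\dim\mathcal P_s=\binom{d+s}{s}-1,\qquad \mathcal N_s=\{Q\in\mathcal P_s:\ Q(\partial)A^*\text{ is constant}\},$$
$$D_s=M_s-\dim\mathcal N_s,\qquad e_s=D_s-D_{s-1}.$$
Thus $e_s$ counts the order-$s$ derivatives of $A^*$ that are linearly independent modulo constants and derivatives of orders $1,\dots,s-1$. We have $e_1=d$ and $0\le e_s\le M_s-M_{s-1}$.

Given $m\ge0$, choose $s\ge1$ with $M_{s-1}\le m<M_s$, and set
$$\kappa_\gamma(m)=\begin{cases}\min\{2s-2,\ s+\gamma\},& m<M_{s-1}+e_s,\\ \min\{2s,\ s+\gamma\},& m\ge M_{s-1}+e_s.\end{cases}$$

**Theorem 1.** *Fix a family satisfying (1).*

*(i) Let $\gamma\in[0,\infty]$. If the task distribution is $\gamma$-regular, $\mathbb E|\theta|^2<\infty$, and $\mathbb E_\nu|T|^{2s+2}<\infty$, then*
$$4\mathcal L_m(n)\le\mathcal R_m(n)=O\big(n^{-\kappa_\gamma(m)}\big).$$
*This rate is achieved by polynomials in $T$ that depend only on $A$, $m$ and $n$. For $r\ge1$, the $M_r$ monomials of degrees $1,\dots,r$ achieve $O(n^{-\min\{2r,\,r+1+\gamma\}})$ under only $\gamma$-regularity and $\mathbb E_\nu|T|^{2r+2}<\infty$.*

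*(ii) Let $\gamma$ be a positive noninteger or $\infty$. There is a single $\gamma$-regular task distribution, with equal class probabilities and i.i.d. class parameters having all moments, such that for every $m$ and every nondegenerate $\nu$,*
$$\liminf_{n\to\infty}\,n^{\kappa_\gamma(m)}\mathcal L_m(n)>0.$$
*Consequently, the exponent $\kappa_\gamma(m)$ in (i) cannot be increased for any $\gamma\in[0,\infty]$, for either loss.*

At integer $\gamma$, the last assertion follows by applying (ii) at slightly greater smoothness. There we claim optimality of the exponent only.

The formula reflects three contributions to the degree-$s$ Taylor coefficients of a score. The family contributes terms of size $n^{1-s}$, in $e_s$ new directions. The smooth part of the prior contributes terms of size $n^{-s}$, and its roughness contributes terms of size $n^{-(s+\gamma)/2}$. The last two can occupy every direction.

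**Corollary 2.** *Fix $r\ge1$ and a nondegenerate $\nu$ under which $T$ has all moments. Among task distributions with $\mathbb E|\theta|^2<\infty$, the following hold, and they also hold with $\mathcal L$ in place of $\mathcal R$.*

*(a) For $\gamma\ge r$, every $\gamma$-regular distribution has $\mathcal R_m(n)=O(n^{-2r})$ if and only if $m\ge M_{r-1}+e_r$.*

*(b) Every $\gamma$-regular distribution has $\mathcal R_{M_r}(n)=O(n^{-2r})$ if and only if $\gamma\ge r-1$.*

## 4 FEATURES AND THE CLASS DISTRIBUTIONS

To apply these results, one needs the numbers $e_s$. They are constrained by the fact that $e^A$ is a Laplace transform.

**Theorem 3.** *Let $s\ge2$.*

*(a) $e_s=0$ if and only if the family is Gaussian.*

*(b) If the family is not Gaussian, and either $d=1$ or $A$ is rotation invariant, then $D_s=M_s$ and $e_s=M_s-M_{s-1}$.*

*(c) If $A$ is a sum of functions of single coordinates, then $e_s$ is the number of nonquadratic summands.*

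An example of (b) is the family generated by the sum of a standard Gaussian vector and an independent uniform point on a sphere. For this family, no representation with fewer than $M_r$ features guarantees the rate $n^{-2r}$.

With independent coordinates, $M_{r-1}+d$ features suffice, even if the prior couples all the coordinates. For $d=100$, the rate $n^{-4}$ then needs at most $200$ features instead of $5{,}150$. The rate $n^{-6}$ needs at most $5{,}250$ instead of $176{,}850$.

## 5 EIGENVALUES FOR A FIXED TASK DISTRIBUTION

Theorem 1(ii) uses a constructed prior. The contribution of the family, however, is present under every sufficiently regular prior. For a multi-index $a\ne0$, define
$$t_a=\frac{T^a-\mathbb E_\nu T^a}{a!},\qquad c_a(\theta)=\Big((\partial^aA^*)(\nabla A(\eta_k))-\frac1K\sum_l(\partial^aA^*)(\nabla A(\eta_l))\Big)_{k=1}^K.$$
For $|a|=s$, let $t_a^\perp\in L^2(\nu)$ and $c_a^\perp\in L^2(q;\mathbb R^K)$ be the residuals after projection onto the corresponding functions of orders $1,\dots,s-1$. Let $\Sigma_s$ and $\Gamma_s$ be their respective Gram matrices. Let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of $\Sigma_s^{1/2}\Gamma_s\Sigma_s^{1/2}$, followed by zeros.

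**Theorem 4.** *Let $s\ge2$, let the task distribution be $\gamma$-regular with $\gamma>s-2$, and let $\nu$ be nondegenerate.*

*(i) If $m<D_s$, then $\liminf n^{2s-2}\mathcal L_m(n)>0$.*

*(ii) Suppose also that $D_{s-1}=M_{s-1}$, $\mathbb E|\theta|^2<\infty$, and $\mathbb E_\nu|T|^{2s+2}<\infty$. Then exactly $e_s$ of the $\rho_j$ are positive, and for every $i\ge0$,*
$$n^{2s-2}\,\mathcal R_{M_{s-1}+i}(n)\longrightarrow\sum_{j>i}\rho_j.$$
*In particular, $n^{2s-2}\lambda_{M_{s-1}+j}(\mathcal K_n)\to\rho_j$.*

For a non-Gaussian family, Theorem 3(a) gives $D_s\to\infty$. Under any $\infty$-regular prior, therefore, no fixed width has error decaying faster than every power of $n$.

When $d=1$ and the moments are finite, every non-Gaussian family with an $\infty$-regular prior satisfies, for $m\ge1$,
$$\mathcal R_m(n)\sim\|t_{m+1}^\perp\|^2\,\|c_{m+1}^\perp\|^2\,n^{-2m},\qquad \mathcal L_m(n)\asymp n^{-2m}.$$
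This covers the family $A(\eta)=\eta^2/2+\log\cosh2\eta$ with Gaussian priors, which Anonymous (2027) studies experimentally.

## 6 TASK DISTRIBUTIONS WITHOUT A DENSITY

A task distribution may have atoms or lie on a lower-dimensional set. Monomials retain the $\gamma=0$ rate in these cases.

**Proposition 5.** *Let $r\ge1$. For any task distribution with $\min_k\pi_k\ge\pi_0>0$ and $\mathbb E|\theta|^{2r+3}<\infty$, and any $\nu$ with $\mathbb E_\nu|T|^{2r+2}<\infty$, the monomials of degrees $1,\dots,r$ give $\mathcal R_{M_r}(n)=O(n^{-r-1})$.*

Since $\kappa_0(M_r)=r+1$, Theorem 1(ii) shows that this exponent is optimal in every family.

# Supplementary Materials

## A PROOFS

Polynomials carry the Euclidean norm of their coefficients, and $Q_j$ denotes the homogeneous part of $Q$ of degree $j$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$, the context, or the query. We take $n$ sufficiently large and write
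$$\varepsilon_j=n^{1-j}+n^{-(j+\gamma)/2}.$$
Let $\mu_k$ be the average of $T$ over the class-$k$ examples, and let $\mu=(\mu_1,\dots,\mu_K)$. By (1), $\mathbb E|\mu_k-\nabla A(\eta_k)|^2\le d\beta/n$.

### A.1 Derivatives of the Bayes scores

Call a smooth function $B$ on $\mathbb R^p$ *tame* if $\nabla^2B\succeq\alpha_0I$ for some $\alpha_0>0$ and each derivative of order at least two is bounded.

**Lemma 6.** *The function $A$ is tame, and $A$ and $A^*$ are real analytic. If $B$ is tame, so is $B^*$. For $j\ge2$, $\nabla^jB^*(y)$ is a universal polynomial in $(\nabla^2B)^{-1},\nabla^3B,\dots,\nabla^jB$, evaluated at $\nabla B^*(y)$.*

*Proof.* The function $e^A$ is an everywhere finite Laplace transform, so $A$ is analytic. By (1),
$$\mathbb E_\eta e^{v^\top(T-\nabla A(\eta))}\le e^{\beta|v|^2/2}. \tag{3}$$
Hence every central moment, and every cumulant $\nabla^jA$ with $j\ge2$, is bounded uniformly in $\eta$. For tame $B$, the map $\nabla B$ is a diffeomorphism with inverse $\nabla B^*$, which is analytic when $B$ is. Repeated differentiation of $\nabla^2B^*=(\nabla^2B\circ\nabla B^*)^{-1}$ proves the remaining claims. □

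For tame $B$, define
$$\Delta(\theta,\vartheta)=B(\theta)-B(\vartheta)-\nabla B(\vartheta)^\top(\theta-\vartheta),\qquad \mathcal I_Nf(\vartheta)=N^{p/2}\!\int e^{-N\Delta(\theta,\vartheta)}f(\theta)\,d\theta.$$
Since $\theta^\top y-B(\theta)=B^*(y)-\Delta(\theta,\nabla B^*(y))$, we have the exact identity
$$\log\int e^{N(\theta^\top y-B(\theta))}\omega(\theta)\,d\theta=NB^*(y)+G_N(y)-\tfrac p2\log N,\qquad G_N=\log(\mathcal I_N\omega)\circ\nabla B^*. \tag{4}$$

**Lemma 7.** *If $\omega\in C_b^\gamma$ and $\inf\omega>0$, then $\|\nabla^jG_N\|_\infty\lesssim1+N^{(j-\gamma)/2}$ for each $j\ge0$. The constants depend on $B$ only through its tameness bounds.*

*Proof.* Put $v=\sqrt N(\theta-\vartheta)$. We have $N\Delta\ge\alpha_0|v|^2/2$ and $\nabla_\vartheta\Delta=-\nabla^2B(\vartheta)(\theta-\vartheta)$. Thus $|\nabla^i_\vartheta(N\Delta)|\lesssim N^{i/2}(1+|v|)$ for $i\ge1$, which gives
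$$|\nabla_\vartheta^je^{-N\Delta(\theta,\vartheta)}|\lesssim N^{j/2}e^{-\alpha_0N|\theta-\vartheta|^2/4}. \tag{5}$$
Changing variables also gives
$$\mathcal I_Nf(\vartheta)=\int\exp\Big\{-\int_0^1(1-t)\,v^\top\nabla^2B(\vartheta+tv/\sqrt N)\,v\,dt\Big\}f(\vartheta+v/\sqrt N)\,dv. \tag{6}$$
Each $\vartheta$-derivative of this exponent is $O(|v|^2)$. Suppose $f$ is smooth with polynomially bounded derivatives. By dominated convergence, the derivatives of $\mathcal I_Nf$ are locally bounded uniformly in $N$, and
$$\mathcal I_Nf\to(2\pi)^{p/2}(\det\nabla^2B)^{-1/2}f\quad\text{locally uniformly, with all derivatives.} \tag{7}$$

It suffices to treat finite $\gamma$. Fix $\vartheta_0$. Let $\tau$ be the Taylor polynomial of $\omega$ at $\vartheta_0$ of degree $\lceil\gamma\rceil-1$, with $\tau=0$ if $\gamma=0$. Its coefficients in $\theta-\vartheta_0$ are bounded, and $|\omega-\tau|\lesssim|\theta-\vartheta_0|^\gamma$, both uniformly in $\vartheta_0$. Applying (6) to $\tau$ and (5) to $\omega-\tau$ yields
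$$|\nabla^j\mathcal I_N\omega(\vartheta_0)|\lesssim N^{(j-\gamma)_+/2}. \tag{8}$$
By (6), $\mathcal I_N\omega$ is also bounded away from zero. For $j\ge1$, the chain rule writes $\nabla^jG_N$ as a sum of bounded factors times products $\prod_i\nabla^{j_i}\mathcal I_N\omega$ with $j_i\ge1$ and $\sum_ij_i\le j$. Since $\sum_i(j_i-\gamma)_+\le(j-\gamma)_+$, the claim follows. □

For a $\gamma$-regular task distribution, set $B_0(\theta)=\sum_lA(\eta_l)$ and $B_k=B_0+(A(\eta_k)+U_k)/n$. Define
$$F_k(t)=\log\int e^{\eta_k^\top t+n(\theta^\top\mu-B_k(\theta))}\omega_k(\theta)\,d\theta,\qquad Z_k=F_k-\frac1K\sum_lF_l.$$
Bayes' rule gives $z_k(x)=Z_k(T(x))$.

**Lemma 8.** *For $j\ge2$ and $|a|\ge1$,*
$$\sup_t|\nabla^jF_k(t)|\lesssim\varepsilon_j, \tag{9}$$
$$\big|n^{|a|}\partial^aF_k(0)-n\,\partial^aA^*(\mu_k)\big|\lesssim1+|\mu|+n^{(|a|-\gamma)/2}. \tag{10}$$
*Moreover, $Z_k(t)$ is bounded uniformly in $n$ on bounded sets of $(\mu,t)$.*

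*Proof.* The functions $B_k$ are tame uniformly in large $n$. The value $F_k(t)$ is (4) with $B=B_k$ and $N=n$, at the point obtained by adding $t/n$ to the $k$th block of $\mu$. Lemmas 6 and 7 give (9).

Let $\vartheta=\nabla B_0^*(\mu)$. The gradients of $A$ and $U_k$ grow at most linearly, so $|\nabla B_k(\vartheta)-\mu|\lesssim(1+|\mu|)/n$. Strong convexity gives the same bound for $|\nabla B_k^*(\mu)-\vartheta|$. Derivatives of $B_k-B_0$ of order at least two are $O(1/n)$. The polynomial formula in Lemma 6 therefore gives
$$|\nabla^jB_k^*(\mu)-\nabla^jB_0^*(\mu)|\lesssim(1+|\mu|)/n\qquad(j\ge1).$$
Since $B_0^*(\mu)=\sum_lA^*(\mu_l)$, this and Lemma 7 prove (10).

Finally, $B_0^*(\mu)-B_k^*(\mu)$ lies between the values of $B_k-B_0$ at the two maximizers. It is thus $O(1/n)$ for bounded $\mu$. By (4), $Z_k(0)$ is bounded, and (9) and (10) extend the bound to bounded $t$. □

### A.2 Proof of Theorem 1(i)

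*Proof.* By (9), the degree-$r$ Taylor polynomial of $Z_k$ at zero has error $O(\varepsilon_{r+1}|t|^{r+1})$, uniformly in the context. Its constant term goes into the bias. Squaring and integrating proves the assertion about monomials.

Taking $r=s-1$ proves the first case of $\kappa_\gamma$ when $s\ge2$. When $s=1$, the exponent is zero, and the bound $|Z_k(t)-Z_k(0)|\lesssim(1+|\mu|)|t|+|t|^2$ suffices.

For the second case, choose a basis $Q^{(1)},\dots,Q^{(\ell)}$ of a complement of $\mathcal N_{s-1}$ in $\mathcal N_s$. Here $\ell=M_s-M_{s-1}-e_s$, and the top-degree parts $Q^{(i)}_s$ are linearly independent. Define
$$\Lambda_n:\mathcal P_s\to\mathbb R^\ell,\qquad \Lambda_nJ=\big(n^{-s}Q^{(i)}(n\partial)J(0)\big)_{i\le\ell}.$$
These maps converge to the surjection $J\mapsto(Q_s^{(i)}(\partial)J(0))_i$. Hence, for large $n$,
$$\dim\ker\Lambda_n=M_{s-1}+e_s,\qquad \operatorname{dist}(J,\ker\Lambda_n)\lesssim|\Lambda_nJ|.$$
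Use a basis of this kernel, evaluated at $T(x)$, as the features.

Let $J_k$ be the degree-$s$ Taylor polynomial of $Z_k-Z_k(0)$. By (10),
$$Q^{(i)}(n\partial)F_k(0)=n\,Q^{(i)}(\partial)A^*(\mu_k)+O\big(1+|\mu|+n^{(s-\gamma)/2}\big).$$
The first term does not depend on $k$, because $Q^{(i)}\in\mathcal N_s$. It cancels in $Z_k$, so
$$\operatorname{dist}(J_k,\ker\Lambda_n)\lesssim(1+|\mu|)n^{-s}+n^{-(s+\gamma)/2}.$$
Predict with the projection of $J_k$ onto the kernel and the bias $Z_k(0)$. The Taylor remainder is $O(\varepsilon_{s+1}|t|^{s+1})$, and $\mathbb E|\mu|^2$ is bounded. The squared error is therefore $O(n^{-2s}+n^{-s-\gamma})$. □

### A.3 From score derivatives to a KL lower bound

Write $f_C=Z_1-Z_2$ for the log-odds of the first two classes as a function of $t$.

**Lemma 9.** *Let the task distribution be $\gamma$-regular and $\nu$ nondegenerate. Let $0<\delta_n\le1$ satisfy $\varepsilon_{s+2}=o(\delta_n)$. Suppose that, for some $c>0$ and all large $n$, there is a subspace $\mathcal V_n\subseteq\mathcal P_s$ of dimension greater than $m$ such that*
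$$\mathbb P\big(|P(\partial)f_C(0)|\ge c\,\delta_n|P|\big)\ge c\qquad\text{for all }P\in\mathcal V_n. \tag{11}$$
*Then $\mathcal L_m(n)\gtrsim\delta_n^2$.*

*Proof.* Put $M=M_{s+1}$. Draw independent contexts $C_1,\dots,C_I$, each from its own task. Let $V$ be the $I\times M$ matrix with entries $\partial^af_{C_i}(0)$, $1\le|a|\le s+1$.

Each event in (11) says that a row lies in a union of two half-spaces. Such sets have VC dimension bounded in terms of $M$. For a class of bounded VC dimension, empirical frequencies converge in probability to the true probabilities, uniformly over the class and the distribution (Vapnik and Chervonenkis, 1971). We may therefore fix $I$, independent of $n$, so that with probability at least $3/4$ every event in (11) occurs for some $C_i$. In that case $|VP|\ge c\delta_n|P|$ on $\mathcal V_n$, so the singular value $\sigma_{m+1}(V)$ is at least $c\delta_n$.

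Independently draw $X_0,\dots,X_M\sim\nu$. Let $W$ be the $M\times M$ matrix with entries $W_{aj}=(T(X_j)^a-T(X_0)^a)/a!$. By nondegeneracy, the vectors $(t^a)_{|a|\le s+1}$, with $t$ in the support of $T(X)$, span $\mathbb R^{M+1}$. Hence $W$ is invertible with positive probability.

The context means are tight. So for some fixed $R$, the following hold together with probability at least a constant $c'>0$:
$$\sigma_{m+1}(V)\ge c\delta_n,\qquad \|W^{-1}\|\le R,\qquad \max_i|\mu(C_i)|\le R,\qquad \max_j|T(X_j)|\le R.$$
On this event, (9) gives
$$\big(f_{C_i}(T(X_j))-f_{C_i}(T(X_0))\big)_{i,j}=VW+O(\varepsilon_{s+2}),$$
so this matrix has $\sigma_{m+1}\gtrsim\delta_n$.

For any width-$m$ predictor, the corresponding matrix has entries $(w_1(C_i)-w_2(C_i))^\top(\phi(X_j)-\phi(X_0))$ and rank at most $m$. The predictor's log-odds error is therefore $\gtrsim\delta_n$ at some pair $(C_i,X_j)$.

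By Lemma 8, the Bayes probabilities at this pair are bounded below. Log-odds are Lipschitz in a fixed neighborhood of such probability vectors, and $\delta_n\le1$, so $\|p-\widehat p\|_1\gtrsim\delta_n$. Pinsker's inequality gives KL error $\gtrsim\delta_n^2$ at this pair. Summing over all pairs and taking expectations yields
$$I(M+1)\,\mathbb E\operatorname{KL}(p\,\|\,\widehat p)\gtrsim c'\delta_n^2,$$
uniformly over predictors. □

### A.4 A task distribution that is hard at every width

Take $\pi_k=1/K$. Draw the $\eta_k$ independently from the density proportional to $e^{-A}\omega$, where
$$\omega=1+\chi+\epsilon\,\zeta\,\mathcal W.$$
Here $\chi,\zeta\ge0$ are smooth with disjoint compact supports, $\chi\not\equiv0$, and $\zeta=1$ on an open ball $\mathcal O$.

If $\gamma=\infty$, set $\mathcal W=0$. Otherwise, choose distinct points $\xi_1,\xi_2,\dots$ in the open half-annulus $\{1<|\xi|<2,\ \xi^{(1)}>0\}$ that are dense in it. Use a version of the classical Weierstrass series,
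$$\mathcal W(\eta)=\sum_{l\ge0}\sum_{i\ge1}2^{-l\gamma-i}\cos(2^l\xi_i^\top\eta).$$
Let $k_0=\lfloor\gamma\rfloor$, so that $k_0<\gamma<k_0+1$. The series can be differentiated $k_0$ times. The increments of $\nabla^{k_0}\mathcal W$ over a distance $u$ are at most a constant times
$$\sum_l2^{l(k_0-\gamma)}\min\{1,2^lu\}\lesssim u^{\gamma-k_0}.$$
Thus $\mathcal W\in C_b^\gamma$. Fix $\epsilon>0$ with $\omega\ge1/2$. The task distribution is $\gamma$-regular, and it has all moments by (1).

Put $N=n+2$ and $y_k=n\mu_k/N$. Let $\Psi_N=NA^*+G_N$, where $G_N$ comes from (4) with $B=A$. Independence of the classes gives
$$f_C(t)=\Psi_N(y_1+t/N)-\Psi_N(y_2+t/N)+\text{a term independent of }t. \tag{12}$$
For $Q\in\mathcal P_s$, define
$$Y_Q=Q(\partial)\Psi_N(y_1)-Q(\partial)\Psi_N(y_2),$$
$$\|Q\|_N=\max\Big\{|Q|+N\operatorname{dist}(Q,\mathcal N_s),\ \sum_{j=1}^sN^{(j-\gamma)/2}|Q_j|\Big\}.$$

**Lemma 10.** *For each $s$ there is $c>0$ such that $\mathbb P(|Y_Q|\ge c\|Q\|_N)\ge c$ for all large $N$ and all $Q\in\mathcal P_s$.*

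*Proof.* Suppose not. Along a sequence $N\to\infty$, there are then polynomials $Q^N$ with $\|Q^N\|_N=1$ and $Y_{Q^N}\to0$ in probability. We pass to subsequences freely, and assume that the same entry attains the maximum for all $N$.

**Case 1: the first entry equals one.** Let $R^N$ be $N$ times the component of $Q^N$ orthogonal to $\mathcal N_s$. We may assume $(Q^N,R^N)\to(Q,R)$, where $|Q|+|R|=1$ and $R\perp\mathcal N_s$. Set
$$\Omega=\nabla A(\mathbb R^d\setminus\operatorname{supp}\zeta),\qquad \psi=\log(1+\chi)\circ\nabla A^*.$$
The function $\psi$ is nonnegative, nonzero, and compactly supported in $\Omega$.

By (5), $\mathcal I_N(\zeta\mathcal W)$ and its derivatives tend to zero locally uniformly outside $\operatorname{supp}\zeta$. Combining this with (7), we find that $Q^N(\partial)\Psi_N$ converges locally uniformly on $\Omega$, up to additive constants, to
$$E+Q(\partial)\psi,\qquad\text{where}\quad E=R(\partial)A^*+\tfrac12Q(\partial)\log\det\nabla^2A^*.$$
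The pair $(y_1,y_2)$ converges in probability to $(\nabla A(\eta_1),\nabla A(\eta_2))$, which has an everywhere positive density. Since $Y_{Q^N}\to0$, the continuous function $E+Q(\partial)\psi$ is constant on $\Omega$.

The function $E$ is analytic on $\mathbb R^d$. It equals that constant on the nonempty open set $\Omega\setminus\operatorname{supp}\psi$, and hence everywhere. Thus $Q(\partial)\psi=0$. Taking Fourier transforms and using $\widehat\psi(0)>0$ gives $Q=0$. Then $R(\partial)A^*$ is constant, so $R=0$. This contradicts $|Q|+|R|=1$.

**Case 2: the second entry equals one.** Now $\gamma<\infty$, and we may assume
$$\widetilde Q^N:=\sum_jN^{(j-\gamma)/2}Q^N_j\longrightarrow\widetilde Q\ne0.$$
Along a subsequence, $\mathbb E[\min\{1,|Y_{Q^N}|\}\mid\eta_1]\to0$ almost surely. Fix a value $\eta_1=\eta^\circ\in\mathcal O$ at which this holds, and condition on it. Put $y^\circ=\nabla A(\eta^\circ)$ and $H=\nabla^2A(\eta^\circ)$. The central limit theorem gives
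$$u_N:=\sqrt N(y_1-y^\circ)\Rightarrow\mathcal N(0,H).$$
Since $y_2$ is independent of $(\eta_1,y_1)$, Fubini's theorem provides deterministic numbers $b_N$ such that $h_N(u_N)\to0$ in probability, where
$$h_N=\widetilde Q^N(\partial)\Phi_N-b_N,\qquad \Phi_N(u)=N^{\gamma/2}\Psi_N(y^\circ+u/\sqrt N).$$
Fix an integer $J>\gamma+2$. By Lemmas 6 and 7, each derivative of $\Phi_N$ of order at least $J$ is bounded uniformly in $N$ and $u$. We now identify the limits of these derivatives.

*Rescaling the prior.* Let $\tau$ be the degree-$k_0$ Taylor polynomial of $\omega$ at $\eta^\circ$, and put
$$\mathcal W_N(v)=N^{\gamma/2}(\omega-\tau)(\eta^\circ+v/\sqrt N).$$
Then $|\mathcal W_N(v)|\lesssim|v|^\gamma$. Choose integers $l_N$ with $2^{l_N}/\sqrt N\in[1,2)$. By a diagonal argument, assume that this ratio tends to some $\lambda$, and that $2^{l+l_N}\xi_i^\top\eta^\circ\to\varphi_{l,i}$ modulo $2\pi$ for all $l\in\mathbb Z$ and $i\ge1$. Write $\xi_{l,i}=\lambda2^l\xi_i$.

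Since $\omega=1+\epsilon\mathcal W$ on $\mathcal O$, shifting the summation index by $l_N$ gives the pointwise limit
$$\mathcal W_N(v)\to\mathcal W_\infty(v)=\epsilon\sum_{l\in\mathbb Z}\sum_{i\ge1}(\lambda2^l)^{-\gamma}2^{-i}\big[\cos(\xi_{l,i}^\top v+\varphi_{l,i})-\tau_{l,i}(v)\big].$$
Here $\tau_{l,i}$ is the degree-$k_0$ Taylor polynomial of the cosine at $v=0$. Passing to the limit in the sum is justified because each bracket, before and after the limit, is $O(\min\{|2^lv|^{k_0},|2^lv|^{k_0+1}\})$, and $k_0<\gamma<k_0+1$. The same bound shows that the sum of absolute values is $O(|v|^\gamma)$.

*Passing to the scores.* By Taylor's formula, $N\Delta(\eta^\circ+v/\sqrt N,\eta^\circ+v'/\sqrt N)$ tends to $\frac12(v-v')^\top H(v-v')$, with all $v'$-derivatives. Using (5) for domination, we get
$$N^{\gamma/2}\mathcal I_N(\omega-\tau)(\eta^\circ+v'/\sqrt N)\longrightarrow\int e^{-(v-v')^\top H(v-v')/2}\,\mathcal W_\infty(v)\,dv$$
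locally uniformly in $v'$, with all derivatives. Once normalized, this Gaussian convolution multiplies a cosine of frequency $\xi$ by $e^{-\xi^\top H^{-1}\xi/2}$ and preserves the degree of a polynomial.

The derivatives of $\mathcal I_N\tau$ are bounded near $\eta^\circ$, so they disappear after rescaling at orders $j\ge J$. In the chain-rule expansion of $\nabla^jG_N$, every term except the one containing $\nabla^j\mathcal I_N\omega$ has $\sum_i(j_i-\gamma)_+<j-\gamma$, because $0<\gamma<j$. By (8), these terms disappear as well. Finally,
$$\nabla A^*(y^\circ+u/\sqrt N)=\eta^\circ+(H^{-1}u+o(1))/\sqrt N,$$
and $\mathcal I_N\omega$ at this point tends to $(2\pi)^{d/2}(\det H)^{-1/2}\omega(\eta^\circ)$. Consequently, for each $u$,
$$\nabla^Jh_N(u)\longrightarrow\sum_{l,i}a_{l,i}\,\nabla^J\widetilde Q(\partial)\cos(\xi_{l,i}^\top H^{-1}u+\varphi_{l,i}), \tag{13}$$
where
$$a_{l,i}=\frac{\epsilon}{\omega(\eta^\circ)}(\lambda2^l)^{-\gamma}2^{-i}e^{-\xi_{l,i}^\top H^{-1}\xi_{l,i}/2}>0.$$

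*The contradiction.* The series in (13) converges absolutely and uniformly, and its frequencies $\pm H^{-1}\xi_{l,i}$ are distinct. If it vanished identically, averaging it against each exponential over large cubes would give $\widetilde Q(\mathrm iH^{-1}\xi_{l,i})=0$ for all $l,i$. These frequencies are dense in an open set, which would force $\widetilde Q=0$. So the limit is nonzero at some point.

Let $\mathcal B$ be a closed ball centered at that point. Then $\|h_N\|_{C^J(\mathcal B)}$ is bounded below, while $\nabla^{J+1}h_N$ is bounded. By the Arzelà–Ascoli theorem, a subsequence of $h_N/\|h_N\|_{C^J(\mathcal B)}$ converges in $C^J(\mathcal B)$ to a function of norm one. Thus $|h_N|$ is bounded away from zero on some fixed open ball. The variable $u_N$ falls in that ball with probability bounded away from zero. This contradicts $h_N(u_N)\to0$. □

### A.5 Proof of Theorem 1(ii) and Corollary 2

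*Proof.* Use the task distribution of Appendix A.4, which does not depend on $m$ or $\nu$. Set $\delta_n=n^{-\kappa_\gamma(m)/2}$, so that $\varepsilon_{s+2}=o(\delta_n)$. For $P\in\mathcal P_s$, let $Q=P(\cdot/N)$. By (12), $P(\partial)f_C(0)=Y_Q$. Also,
$$\|Q\|_N\ge\max\{N^{-s},N^{-(s+\gamma)/2}\}\,|P|.$$
If $m\ge M_{s-1}+e_s$, Lemma 10 therefore verifies (11) with $\mathcal V_n=\mathcal P_s$.

If $m<M_{s-1}+e_s$, let $\mathcal E$ be the orthogonal complement of $\{R_s:R\in\mathcal N_s\}$ among homogeneous polynomials of degree $s$. It has dimension $e_s$. Take $\mathcal V_n=\mathcal P_{s-1}\oplus\mathcal E$. For $P$ in this space, $\operatorname{dist}(Q,\mathcal N_s)\ge|Q_s|$, and hence
$$\|Q\|_N\ge\max\{N^{1-s},N^{-(s+\gamma)/2}\}\,|P|.$$
Again (11) holds. In both cases Lemma 9 gives the lower bound. Optimality at the remaining values of $\gamma$ follows because the regularity classes are nested and $\kappa_\gamma(m)$ is continuous in $\gamma$.

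For Corollary 2, inspect the formula for the exponent. If $\gamma\ge r$, then $\kappa_\gamma(m)\ge2r$ exactly when $m\ge M_{r-1}+e_r$. Also, $\kappa_\gamma(M_r)$ equals either $\min\{2r,r+1+\gamma\}$ or $\min\{2r+2,r+1+\gamma\}$. Each is at least $2r$ exactly when $\gamma\ge r-1$. □

### A.6 Proof of Theorem 3

We use the Jörgens–Calabi–Pogorelov theorem: a smooth convex function on $\mathbb R^d$ with constant positive Hessian determinant is quadratic (Pogorelov, 1972). Kokonendji and Masmoudi (2006) applied it in a different characterization of exponential families.

**Lemma 11.** *If $\nabla A^*$ extends to an entire map of exponential type on $\mathbb C^d$, then the family is Gaussian.*

*Proof.* The Laplace transform $L=e^A$ extends to an entire function, and under the hypothesis so does $A^*$. The identity
$$L(\nabla A^*(y))=\exp\{y^\top\nabla A^*(y)-A^*(y)\}$$
extends from $\mathbb R^d$ to $\mathbb C^d$, so $L\circ\nabla A^*$ has no zeros. Therefore
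$$\big[(L\nabla^2L-\nabla L\nabla L^\top)/L^2\big]\circ\nabla A^*$$
is entire. It is the inverse of $\nabla^2A^*$ on $\mathbb R^d$, and hence on $\mathbb C^d$.

It follows that $\det\nabla^2A^*$ is a zero-free entire function of exponential type. Its logarithm is affine by the Borel–Carathéodory inequality. By (1), the logarithm is bounded on $\mathbb R^d$, so it is constant. Thus $A^*$ is quadratic, and so is $A$. □

*Proof of Theorem 3.* (a) A quadratic $A^*$ has $e_s=0$. Conversely, suppose $e_s=0$. Then the span of $1$ and the derivatives of $A^*$ of orders $1,\dots,s-1$ is closed under differentiation. A vector $v$ of basis functions satisfies $\partial_iv=E_iv$ for constant matrices $E_i$. Integrating along rays gives $v(y)=\exp(\sum_iy_iE_i)v(0)$, so Lemma 11 applies.

(b) Suppose $0\ne Q\in\mathcal N_s$. The function $A^*$ grows quadratically, so it is a tempered distribution. Its Fourier transform is supported in $\{0\}\cup\{\xi:Q(\mathrm i\xi)=0\}$. If $d=1$, this set is finite. In the rotation-invariant case, the support is rotation invariant and meets some line through the origin in finitely many points. In both cases the support is compact. By the Paley–Wiener–Schwartz theorem, $\nabla A^*$ is entire of exponential type, and Lemma 11 gives a contradiction. Hence $\mathcal N_s=\mathcal N_{s-1}=\{0\}$.

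(c) Here $A^*$ is also a sum of functions of single coordinates, so its mixed derivatives vanish. A sum of functions of distinct coordinates is constant only if each term is constant. By (a) and (b) in dimension one, each nonquadratic summand contributes one to $e_s$, and each quadratic summand contributes zero. □

### A.7 Proof of Theorem 4

*Proof.* (i) Since $\gamma>s-2$, (10) gives
$$n^{-1}Q(n\partial)f_C(0)\longrightarrow (Q(\partial)A^*)(\nabla A(\eta_1))-(Q(\partial)A^*)(\nabla A(\eta_2))$$
in probability, uniformly over unit $Q\in\mathcal P_s$. By (2), $q$ is positive, so the limit vanishes almost surely only if $Q\in\mathcal N_s$. Compactness of the unit sphere gives $c>0$ such that, for all large $n$ and all $Q\perp\mathcal N_s$,
$$\mathbb P\big(|Q(n\partial)f_C(0)|\ge cn|Q|\big)\ge c.$$
The polynomials $P=Q(n\,\cdot)$ form a space of dimension $D_s$ and satisfy $n|Q|\ge n^{1-s}|P|$. Apply Lemma 9 with $\delta_n=n^{1-s}$.

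(ii) Realize all contexts as prefixes of one infinite sample from a random task. Regard $g=(g_k)_k$ as a Hilbert–Schmidt operator from $L^2(\nu)$ to $L^2(\mathbb P;\mathbb R^K)$, so that $g^*g=\mathcal K_n$. By (9),
$$g=\sum_{1\le|a|\le s}n^{1-|a|}c_{a,n}\otimes t_a+o(n^{1-s}),\qquad c_{a,n}=n^{|a|-1}\big(\partial^aZ_k(0)\big)_k,$$
in Hilbert–Schmidt norm. Each $\partial^aA^*$ is Lipschitz, so (10) gives $c_{a,n}\to c_a$ in $L^2$.

The $t_a$ are linearly independent, and the linear relations among the $c_a$ are exactly the elements of $\mathcal N_s$. Hence $\Sigma_s\succ0$ and $\operatorname{rank}\Gamma_s=e_s$. Since $D_{s-1}=M_{s-1}$, the $c_a$ with $|a|<s$ are linearly independent.

Split the domain into $\operatorname{span}\{t_a:|a|<s\}$ and its orthogonal complement. Split the range in the same way using $\operatorname{span}\{c_{a,n}:|a|<s\}$. The resulting blocks of $g$ satisfy
$$\|g_{11}^{-1}\|=O(n^{s-2}),\qquad \|g_{12}\|_{\rm HS}+\|g_{21}\|_{\rm HS}=O(n^{1-s}),\qquad n^{s-1}g_{22}\to\sum_{|a|=s}c_a^\perp\otimes t_a^\perp,$$
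with convergence in Hilbert–Schmidt norm. Block elimination gives
$$g=\begin{pmatrix}I&0\\ g_{21}g_{11}^{-1}&I\end{pmatrix}\begin{pmatrix}g_{11}&0\\0&g_{22}-g_{21}g_{11}^{-1}g_{12}\end{pmatrix}\begin{pmatrix}I&g_{11}^{-1}g_{12}\\0&I\end{pmatrix}.$$
The outer factors are $I+O(1/n)$, so they change all singular values by factors that are uniformly $1+O(1/n)$. In the middle factor, $g_{11}$ supplies the largest $M_{s-1}$ singular values, and the correction to $g_{22}$ is $O(n^{-s})$.

The squared singular values of $\sum_{|a|=s}c_a^\perp\otimes t_a^\perp$ are the $\rho_j$. The Hilbert–Schmidt distance to operators of rank at most $i$ is continuous, which proves the stated limit. □

### A.8 Proof of Proposition 5

*Proof.* Fix $k$ and put
$$\widehat\eta=\nabla A^*(\mu_k),\qquad \xi=\sqrt n(\eta_k-\widehat\eta),\qquad u=(t-\mu_k)/\sqrt n.$$
By (3) and the Lipschitz property of $\nabla A^*$, there is $c>0$ with $\mathbb Ee^{c|\xi|^2}\lesssim1$. Thus $S=1+\log\mathbb E[e^{c|\xi|^2}\mid C]$ has every moment bounded uniformly in $n$.

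With $\Delta$ defined by $B=A$, we have
$$\eta_k^\top t-A(\eta_k)=\widehat\eta^\top t-A(\widehat\eta)+\xi^\top u-\Delta(\eta_k,\widehat\eta),\qquad 0\le\Delta\le\beta|\xi|^2/2.$$
Let $\Pi$ be the posterior, reweighted by $\pi_ke^{-\Delta}\le1$ and normalized. The uncentered score $\log\mathbb E[\pi_ke^{\eta_k^\top t-A(\eta_k)}\mid C]$ then equals an affine function of $t$ plus $\Lambda(u)=\log\mathbb E_\Pi e^{\xi^\top u}$.

By Jensen's inequality, the normalizer of $\Pi$ is at least $\pi_0e^{-\beta S/(2c)}$. Hence $\log\mathbb E_\Pi e^{c|\xi|^2}\lesssim S$. Young's and Jensen's inequalities give $|\Lambda(u)|\lesssim S+|u|^2$.

For $|u|\le1$, the tilt of $\Pi$ by $e^{\xi^\top u}$ satisfies $\log\mathbb Ee^{c|\xi|^2/2}\lesssim S$. Its moments of order $j$, and therefore its cumulants $\nabla^j\Lambda(u)$, are $O(S^{j/2})$.

The degree-$r$ Taylor polynomial of $\Lambda$ at zero consequently has error $O(S^{(r+1)/2}|u|^{r+1})$ for every $u$. For $|u|\le1$ this is Taylor's theorem. For $|u|>1$ it follows by bounding $\Lambda$ and the polynomial separately, since $r+1\ge2$.

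This approximation is a polynomial of degree at most $r$ in $t$, with coefficients determined by $C$. Centering across classes does not increase the error. The contribution of class $k$ to the squared error is thus at most a constant times
$$n^{-r-1}\,\mathbb E\big[S^{r+1}|T(X)-\mu_k|^{2r+2}\big].$$
The expectation is bounded, by independence of $X$ and $C$, Hölder's inequality, and $\sup_n\mathbb E|\mu_k|^{2r+3}<\infty$. □
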